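# On the Parallel Complexity of the Reduced Problem of Multiclass Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study the reduced problem that forms the inner loop of the multiclass support vector machine of Crammer and Singer (2001). With $k$ classes, an iteration of their fixed-point algorithm takes $O(k)$ work and about $\log_2 k$ parallel steps, and it multiplies the error by at most $1-1/k$. We give an iteration with the same order of work and depth whose successive contraction factors are $1/2,\ 1/4,\ 1/16,\ 1/65536,\ldots$, from any starting point. With randomization, every factor is also at most $(\log_2 k)/\sqrt{k}$ with high probability. The exact solution is reached within $\log^* k+1$ iterations and $O(k)$ total work. We then prove a matching lower bound for all randomized algorithms that use arithmetic and comparisons. The optimal depth at work $W$ is $(\log^* k-\log^*(W/k)\pm O(1))\log_2 k$. The lower bound also holds for weighted selection.

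**Keywords:** Multiclass problems, SVM, Projection onto the simplex, Parallel lower bounds

## 1. Introduction

Decomposition methods train a multiclass support vector machine by optimizing the dual variables of one example at a time. Each such reduced problem amounts to finding a threshold $\theta^*$ for $k$ class scores. Crammer and Singer (2001, Theorem 2) showed that a simple fixed-point map approaches $\theta^*$ with contraction factor $1-1/k$. The threshold can also be computed exactly in $O(k)$ operations, so its sequential complexity is settled. However, the standard linear-time methods repeatedly wait for a sum over many classes before they can continue. It is natural to ask how many of these dependent iterations are needed.

In this paper we show that, at linear work, the answer is $\log^* k$ up to an additive constant. Section 2 defines the problem and the cost model. Section 3 shows how a single round of sums can settle the status of most classes. In Section 4 we use this to replace the factor $1-1/k$ by the reciprocal of a tower of twos, and by $(\log k)/\sqrt k$ when sampling is allowed (Theorem 3). The second bound gives any inverse-polynomial relative accuracy in a constant number of iterations.

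Section 5 constructs a family of hard score vectors. With it we prove in Section 6 that the depth of our algorithm is optimal for exact solution, including the leading constant and the dependence on the work (Theorem 6). Section 7 discusses implementation on a PRAM, and Section 8 concludes.

**Related work** The reduced problem is Euclidean projection onto the simplex. Sorting solves it (Held et al., 1974) with depth $O(\log k)$ but work $O(k\log k)$. Median or random pivots give linear work and $O(\log k)$ iterations (Brucker, 1984; Duchi et al., 2008). The method of Michelot (1986) is finite but can need $\Omega(k)$ iterations (Condat, 2016). Dai and Chen (2022) parallelize several of these methods, and Gonçalves et al. (2026) initialize the threshold from a histogram.

The closest results concern parallel selection. Cole (1988b) obtained linear work and time $O(\log n\log^* n)$ by spending more on each candidate as the candidates become fewer. Han (2007) removed the factor $\log^* n$. For weighted selection, Hayashi, Nakano and Olariu (1997) obtained linear work and time $O(\log n\log^* n)$. Our narrowing schedule follows this line of work, and we do not claim the order $\log k\log^* k$ as a new algorithmic idea. Our contributions are the contraction bounds, the sharp trade-off and, above all, the lower bound. We know of no earlier superlogarithmic depth bound for either simplex projection or weighted selection.

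Our sampled step adapts the gradient-corrected surrogate of Shamir et al. (2014). The lower bound borrows infinitesimal inputs and leading terms from work on algebraic decision trees (Grigoriev et al., 1996). It borrows the idea of hiding a path in a tree from streaming lower bounds (Guha and McGregor, 2008).

## 2. Preliminaries

Let $\bar D\in\mathbb R^k$ be the vector of scores, with $k\ge4$. The reduced problem is to minimize $\|\bar\nu\|^2$ subject to $\bar\nu\le\bar D$ and $\bar\nu\cdot\bar1=\bar D\cdot\bar1-1$. By Theorem 1 of Crammer and Singer (2001), its solution is $\nu_r=\min\{\theta^*,D_r\}$, where $\theta^*$ is the unique root of

$$g(\theta)=\sum_{r=1}^k (D_r-\theta)_+-1 .$$

Their fixed-point map is $F(\theta)=\theta+g(\theta)/k$.

A class $r$ is *active* if $D_r>\theta^*$, or equivalently if $g(D_r)<0$. We rank the classes by decreasing score and break ties by index, so the highest class has rank 1. Logarithms are to base 2, and $\log^*x$ is the number of logarithms needed to bring $x$ down to at most 1.

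An algorithm starts with real registers that hold the input and at most $k^2$ constants, among them $0,\ldots,k$. In one *step* it applies any number of operations to existing registers. An operation either writes the result of $+,-,\times$ or $\div$ on two registers to a new register, or *tests* the sign of a register. Division by zero is forbidden.

The list of test outcomes so far is the *history*. The operations of each step, and the choice of the output register, may depend on the history in an arbitrary way. The *work* is the number of operations and the *depth* is the number of steps, both in the worst case. A randomized algorithm is a distribution over deterministic ones. One evaluation of $F$ takes work $O(k)$ and depth $\log k+O(1)$.

We use three published results.

- **Sorting.** A PRAM can sort $n$ keys by comparisons with work $O(n\log n)$ in time $O(\log n)$ (Cole, 1988a).
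- **Selection.** The key of a given rank among $n$ keys can be found deterministically with $O(n)$ comparisons in $O(\log\log n)$ rounds (Ajtai et al., 1989; Azar and Pippenger, 1990). On an EREW PRAM it can be found with work $O(n)$ in time $O(\log n)$ (Han, 2007).
- **Sampling.** The empirical distribution function of $m$ independent samples is uniformly within $\eta$ of the true one with probability at least $1-2e^{-2m\eta^2}$ (Massart, 1990).

## 3. Narrowing the set of undecided classes

A *state* divides the classes into three intervals of ranks. The top $s\ge1$ classes are *accepted* and are known to be active. The next $n$ classes form the *undecided* set $U$. The others are *rejected* and are known to be inactive. The state also stores the sum $\Sigma$ of the accepted scores. Define

$$\tilde g(\theta)=\Sigma-s\theta-1+\sum_{r\in U}(D_r-\theta)_+ . \tag{1}$$

Then $\tilde g(\theta^*)=g(\theta^*)=0$, and every slope of $\tilde g$ lies in $[-(s+n),-s]$. In particular, a class $r$ is active if and only if $\tilde g(D_r)<0$. When $n/s$ is small, $\tilde g$ is nearly affine. We first make this ratio bounded and then shrink it.

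**Lemma 1** *There is a procedure* `Start` *that finds a state with $n<3s$ using work $O(k)$ and depth $O(\log k)$.*

**Proof** Let $G=\lceil\log^2k\rceil$ and split the classes into $\lceil k/G\rceil$ groups of size at most $G$. In each group, mark the members whose rank in the group is a power of two, and give the member of rank $2^i$ the weight $2^i$. We find these members for decreasing $i$, each time selecting and partitioning among the top $2^{i+1}$ members only. This takes work $O(G)$ per group and depth $O(\log^2G)$. There are $O(k/\log k)$ marks, so we can sort them all with work $O(k)$.

Let $\omega(x)$ be the total weight of the marks at or above a class $x$. A group with $c\ge1$ members at or above $x$ contributes $2^{\lfloor\log c\rfloor+1}-1\in[c,2c)$. Hence $\operatorname{rank}(x)\le\omega(x)<2\operatorname{rank}(x)$. For $0\le i\le\log k$, let $x_i$ be the highest class with $\omega(x_i)\ge2^i$. It is a mark, so it can be read from the sorted list, and

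$$2^{i-1}<\operatorname{rank}(x_i)\le2^i .$$

We evaluate $g(D_{x_i})$ for all $i$ at once. First compare $x_i$ with every mark. In each group, only the members above its highest mark below $x_i$ can contribute, so we scan those. If there is no such mark, we scan the whole group. A group with $c$ members at or above $x_i$ has at most $2c$ members scanned. The work for $x_i$ is therefore $O(k/\log k+2^i)$. This sums to $O(k)$, and the depth is $O(\log k)$.

The top class $x_0$ is active. Let $i$ be the last index for which $x_i$ is active. Accept all classes down to $x_i$ and compute $\Sigma$. If $x_{i+1}$ exists, reject it and all classes below it. Then $s>2^{i-1}$ and $s+n<2^{i+1}$, so $n<3s$. ■

**Lemma 2** *For each integer $q\ge2$ there is a procedure* `Narrow`$(q)$ *that turns a state with $n\geq 1$ undecided classes into a state with at most $n/q$. Its work is $O(n\log q)$ and its depth is*

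$$\log k+O(\log\min\{q,k\}+\log\log k).$$

**Proof** Let $p=3q$. If $n\le p^2$, sort $U$ and use prefix sums to evaluate $\tilde g$ at every score in $U$. This decides all classes within the stated bounds.

Otherwise split $U$ into at most $2n/p^2$ groups of size at most $p^2$. Sort each group, compute its prefix sums, and mark every $p$th member. There are at most $n/p$ marks. Call a mark a *pivot* if its rank among the marks is a multiple of $\lceil n/p^2\rceil$. There are at most $p$ pivots, and simultaneous selections find them with work $O(n)$ and depth $O(\log\log k)$.

Consider an interval of ranks in $U$ that contains no pivot. It contains at most $n/p^2$ marks. A group that contributes $c$ marks to it contributes fewer than $p(c+1)$ classes. The size of the interval is thus at most

$$p\left(\frac n{p^2}+\frac{2n}{p^2}\right)=\frac nq .$$

For each pivot and each group, a binary search gives the number of members at or above the pivot and the sum of their scores. Add these over the groups in binary trees, one for each pivot. This takes work $O(n)$ and depth $\log k+O(\log p)$, and by Eq. (1) it yields $\tilde g$ at every pivot. Accept all classes down to the lowest active pivot, and reject all classes from the highest inactive pivot down. The new $\Sigma$ takes one addition. The classes that remain form an interval with no pivot. ■

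## 4. Accelerating the fixed-point iteration

Fix a state and a real number $\theta$. The slope bounds give $\tilde g(\theta)=\lambda(\theta^*-\theta)$ for some $\lambda\in[s,s+n]$. Let $J(\theta)$ be the closed interval with endpoints

$$\theta+\frac{\tilde g(\theta)}{s+n}\qquad\text{and}\qquad\theta+\frac{\tilde g(\theta)}{s}.$$

The first endpoint is the analogue of $F(\theta)$ for the current state. We have

$$\theta^*\in J(\theta),\qquad |J(\theta)|=\frac{n\,|\tilde g(\theta)|}{s(s+n)}\le\frac ns\,|\theta-\theta^*| . \tag{2}$$

A random sample lets us choose a better point of $J(\theta)$. Let $U_1$, of size $n_1$, be the undecided set after initialization. Let $R$ be a multiset of $m=\lceil k/\log k\rceil$ independent uniform draws from $U_1$, or the empty set if $n_1=0$. For the current state, define

$$\hat g(x)=-sx+\frac{n_1}{m}\sum_{r\in R,\ r\in U}(D_r-x)_+ ,$$

and let $\hat\theta$ be the unique solution of

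$$\hat g(\hat\theta)=\hat g(\theta)-\tilde g(\theta). \tag{3}$$

The algorithm appears in Figure 1. It has an integer work parameter $b$ with $1\le b\le k$, and it uses the sequence $t_0=b$, $t_{l+1}=2^{t_l}$. For $b=1$ the numbers $t_1,t_2,\ldots$ are $2,4,16,65536,\ldots$.

> **Input** $\bar D$, $\theta_1$, $b$.
>
> **Initialize** Run `Start` and then `Narrow`$(3t_1)$. In the randomized variant, draw $R$, sort it, and compute its prefix sums.
>
> **For** $l=1,2,\ldots$, do both of the following at the same time, from the current state:
>
> - Deterministic variant: set $\theta_{l+1}=\theta_l+\tilde g(\theta_l)/(s+n)$. Randomized variant: solve Eq. (3) with $\theta=\theta_l$, and let $\theta_{l+1}$ be the point of $J(\theta_l)$ nearest to $\hat\theta$.
> - Compute the next state by `Narrow`$(t_{l+1})$.
>
> **Return** $\theta_{l+1}$ after the first iteration that begins with $n=0$.

Figure 1: The accelerated fixed-point algorithm. `Narrow` is skipped when $n=0$.

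**Theorem 3** *For every $\bar D$ and every real $\theta_1$, the algorithm of Figure 1 has the following properties.*

*(a) In both variants, every iteration satisfies*
$$|\theta_{l+1}-\theta^*|\le\frac1{t_l}\,|\theta_l-\theta^*| .$$

*(b) In the randomized variant, with probability at least $1-2/k^2$, every iteration also satisfies*
$$|\theta_{l+1}-\theta^*|\le\frac{\log k}{\sqrt k}\,|\theta_l-\theta^*| .$$

*(c) Both variants return $\theta^*$ exactly after at most $\log^*k-\log^*b+1$ iterations, each of work $O(k)$ and depth $O(\log k)$. Including initialization, the total work is $O(bk)$ and the total depth is at most $(\log^*k-\log^*b+O(1))\log k$.*

**Proof** Let $n_l$ and $s_l$ describe the state at the start of iteration $l$. The numbers $s_l$ never decrease, and Lemmas 1 and 2 give

$$n_l\le\frac{s_1}{t_1t_2\cdots t_l}. \tag{4}$$

Both $\theta_{l+1}$ and $\theta^*$ lie in $J(\theta_l)$, so Eqs. (2) and (4) prove (a).

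For (b), let $\eta=(\log k)/\sqrt k$ and apply the sampling bound to the ranks of the sampled classes. With probability at least $1-2/k^2$, every interval of ranks $I\subseteq U_1$ satisfies

$$\Big|\,|I|-\frac{n_1}{m}|R\cap I|\,\Big|\le2\eta n_1\le\eta s_1 ,$$

where $R$ is counted with multiplicity. In every later state, each set $\{r\in U:D_r>x\}$ is such an interval. The slopes of $\hat g$ and $\tilde g$ therefore differ by at most $\eta s$. The slopes of $\hat g$ are at most $-s$, so Eq. (3) and $\tilde g(\theta^*)=0$ give

$$s|\hat\theta-\theta^*|\le|\hat g(\hat\theta)-\hat g(\theta^*)|
=|(\hat g-\tilde g)(\theta_l)-(\hat g-\tilde g)(\theta^*)|\le\eta s|\theta_l-\theta^*| .$$

Moving $\hat\theta$ to the nearest point of $J(\theta_l)$ cannot increase its distance to $\theta^*$. This proves (b).

For (c), Eq. (4) and $s_1+n_l\le k$ force $n_l=0$ once $t_l\ge k$. Then $J(\theta_l)=\{\theta^*\}$. Since $\log^*t_l=\log^*b+l$, this happens by $l=\log^*k-\log^*b+1$.

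Initialization takes work $O(bk)$ and depth $O(\log k)$. Evaluating $\tilde g(\theta_l)$ takes work $O(n_l+1)$ and depth $\log k+O(1)$. Eq. (3) is then solved with work $O(m)$ and depth $O(1)$: the prefix sums of $R$ give $\hat g$ at all its breakpoints, and comparisons locate the relevant linear pieces.

Iteration $l$ thus has work $O(n_lt_l+m)$. By Eq. (4), $n_lt_l\le2^{1-l}k$, so all the iterations together have work $O(k)$.

An iteration that calls `Narrow` has depth $\log k+O(\min\{t_l,\log k\}+\log\log k)$. It also has $t_l<k$, so at most one such iteration has $t_l\ge\log k$. The values $t_l$ of the others at least double each time and sum to at most $2\log k$. Finally, $\log^*k\cdot\log\log k=O(\log k)$. Adding the depths proves (c). ■

With $b=1$, part (b) gives relative error $k^{-c}$ with linear work and depth $O(\log k)$, for every constant $c$.

The same resources give the exact answer, with high probability, when distinct scores differ by at least $k^{-c}$. Start from $\theta_1=\max_rD_r$, whose error is at most 1, and iterate until the error is below $k^{-c}/2$. At most one score value is then in doubt. One evaluation of $g$ decides it, and one more sum gives $\theta^*$. A superlogarithmic lower bound must therefore use scores that are very close together.

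## 5. Constructing hard score vectors

We hide a path in a tree whose levels have rapidly decreasing scales. To see the next scale, an algorithm has to cancel the current one exactly, and this requires knowing a large random set of classes.

Fix integers $b,\Delta\ge1$. Appendix A provides a height $h\ge\log^*k-\log^*b-O(1)$ and positive integers $B_j,q_j,m_j$ for $1\le j\le h$. With $N_j=B_1\cdots B_{j-1}$, they satisfy

$$B_j=2^{j+3}q_j\le k,\qquad \sum_jN_j(B_j+1)m_j\le\frac k2, \tag{5}$$

$$m_j\ge\frac k{\log k},\qquad (q_j/8)^{q_jm_j}\ge2^{4bk}. \tag{6}$$

We assume $h\ge2$, since otherwise the lower bound will be trivial. A *node* of length $j\le h$ is a sequence $v=(v_1,\ldots,v_j)$ with $v_i\in\{1,\ldots,B_i\}$. The nodes of length $h$ are the *leaves*. For $1\le j\le h$, each node $v$ of length $j-1$ *owns* a fixed set $O_v$ of $(B_j+1)m_j$ classes. By Eq. (5) we can take these sets to be disjoint and to avoid class $k$.

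Independently for each such $v$, assign the classes of $O_v$ uniformly at random to the intervals $(0,1),\ldots,(B_j,B_j+1)$, with exactly $m_j$ classes in each. Then draw each $y_r$ independently and uniformly from the interval of $r$. The *cut* of a child $(v,i)$ is the set $\{r\in O_v:y_r>i\}$.

For $\delta>0$, let $\epsilon_j=\delta^{(\Delta+1)^j}$ and $c_v=\sum_i\epsilon_iv_i$. Define

$$D_r=c_v+\epsilon_jy_r\qquad\text{for } r\in O_v,\ v\text{ of length }j-1 .$$

Every unowned class other than $k$ gets the score $-1$.

Now fix a leaf $z$. Let $S_z$ be the set of owned classes with $D_r>c_z$ for all small $\delta$. For $r\in O_v$, membership is decided by the first position at which the sequence $(v,y_r)$ differs from $z$. The only score that depends on $z$ is

$$D_k=1+c_z-\sum_{r\in S_z}(D_r-c_z). \tag{7}$$

For small $\delta$ we have $D_k>c_z$ and $g(c_z)=0$. Hence $\theta^*=c_z$, and the active set is $S_z\cup\{k\}$. Sibling leaves have different cuts, and therefore different active sets.

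Once $S_z$ is fixed, we can read Eq. (7) as a polynomial in the symbols $y_r$ and $\epsilon_i$. It is affine in the $\epsilon_i$ and has the following property.

> **(P)** Let $u$ be a child of $v$, of length $j$. Setting $\epsilon_{j+1}=\cdots=\epsilon_h=0$ in $D_k$ gives the same polynomial $\Gamma_u$ for all leaves $z$ that extend $u$. The classes $r\in O_v$ for which $y_r$ occurs in $\Gamma_u$ are exactly those in the cut of $u$.

Indeed, the terms $D_r-c_z$ vanish for classes owned by $u$ or by its descendants. For every other class, membership in $S_z$ is decided within the first $j$ positions. For $r\in O_v$, membership means $y_r>u_j$.

The next lemma says that a polynomial can distinguish the leaves below $u$ only if the cut of $u$ is on a short list.

**Lemma 4** *Let $f$ be a real polynomial in $\bar D$ of degree at most $\Delta$, and let $v$ be a node that is not a leaf. There is a list $\mathcal L(f,v)$ of at most $\Delta$ subsets of $O_v$, independent of $y$, with the following property for almost every $y$. If the cut of a child $u$ of $v$ is not in the list, then for all small $\delta$ the sign of $f(\bar D)$ is the same for all leaves that extend $u$.*

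**Proof** Let $v$ have length $j-1$. A monomial $\prod_i\epsilon_i^{e_i}$ of degree at most $\Delta$ equals $\delta$ raised to the power $\sum_ie_i(\Delta+1)^i$. Call this power its *order*. Distinct monomials have distinct orders, and orders compare lexicographically with $e_h$ most significant. For small $\delta$, a nonzero combination of such monomials has the sign of its coefficient of least order.

In $f$, substitute the expressions for $D_1,\ldots,D_{k-1}$, treating $y$ and $\epsilon$ as symbols, and write $X$ for $D_k$. The resulting polynomial does not depend on $z$, and its degree in $(X,\epsilon)$ is at most $\Delta$. If it is zero, the empty list works. Otherwise expand it in $\epsilon_{j+1},\ldots,\epsilon_h$. Let $\mu$ be the monomial of least order in this expansion, and let $f_0(X)\ne0$ be its coefficient.

The coefficients of $f_0$ lie in the integral domain $\mathbb R[y,\epsilon_1,\ldots,\epsilon_j]$. Hence $f_0$ has at most $\Delta$ roots $\Gamma$ in that domain. For each root, put the set $\{r\in O_v: y_r\text{ occurs in }\Gamma\}$ on the list.

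Suppose that the cut of $u$ is not on the list. By (P), $f_0(\Gamma_u)$ is a nonzero polynomial. There are finitely many possibilities for $\Gamma_u$, and $y$ has a density. So for almost every $y$, the polynomial $f_0(\Gamma_u)$ remains nonzero in $\epsilon_1,\ldots,\epsilon_j$ after the values of $y$ are substituted.

For any leaf that extends $u$, property (P) shows that $f(\bar D)$ equals $\mu f_0(\Gamma_u)$ plus terms whose factor in $\epsilon_{j+1},\ldots,\epsilon_h$ has larger order than $\mu$. By the lexicographic comparison, all these terms have larger order than every term of $\mu f_0(\Gamma_u)$. For small $\delta$, the sign of $f(\bar D)$ is therefore the sign of $f_0(\Gamma_u)$, which does not depend on the leaf. ■

## 6. Bounding the depth from below

Divide a computation into *phases* of

$$\ell=\lfloor\log k-3\log\log k\rfloor$$

steps. A phase is slightly too short to add up $k/\log k$ numbers. As a result, the tests it can reach form a small family.

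**Lemma 5** *Consider a deterministic algorithm with depth at most $T$, at most $bk$ tests and at most $4k^2$ registers. At the start of a given phase, at most $3^{bk}$ histories are possible. For each such history $\sigma$ there is a set $\mathcal P(\sigma)$ of at most $(20k^2)^{2^\ell}$ polynomials in $\bar D$, each of degree at most $2^{T+1}$, whose signs determine the history at the end of the phase.*

**Proof** The histories at a fixed time are strings of length at most $bk$ over three symbols. None is a proper prefix of another, because earlier outcomes determine the tests of each step. This gives the first claim.

Given $\sigma$, each existing register is a fixed formal fraction $P/Q$ of polynomials. A register tested during the phase is a formula of depth at most $\ell$ in these fractions. If $\phi_i$ is the number of such formulas of depth at most $i$, then $\phi_0\le4k^2$ and $\phi_{i+1}\le\phi_i+4\phi_i^2\le5\phi_i^2$. Hence $\phi_\ell\le(20k^2)^{2^\ell}$.

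Each step at most doubles the largest degree of a numerator or denominator. In an actual run the denominators are nonzero, so $P/Q$ has the sign of $PQ$, which has degree at most $2^{T+1}$. Let $\mathcal P(\sigma)$ consist of the products $PQ$ of these formulas that obey this degree bound. By induction on the steps, their signs determine all outcomes in the phase. ■

**Theorem 6** *There is an absolute constant $C$ such that the following holds for every integer $b\ge1$. Suppose that a randomized algorithm has at most $bk$ tests, work at most $k^2$ and depth $T$, and that it returns $\theta^*$ with probability at least $1/2$ on every input. Then*

$$T\ge(\log^*k-\log^*b-C)\log k .$$

**Proof** Append two steps that compare the output with every score. Whenever the output is correct, the history now determines the active set. This replaces $b$ by $b+1$ and $T$ by $T+2$, which affects only $C$, and we keep the old names. There are at most $4k^2$ registers. We may assume that $k$ is large, $h\ge2$ and $T\le\log^2k$, since otherwise the claim holds for a suitable $C$.

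Use the construction of Section 5 with $\Delta=2^{T+1}$. Suppose, for a contradiction, that $T\le(h-1)\ell$. Fix the random choices of the algorithm.

We first show that no history lists many cuts of one node. Let $v$ have length $j-1$, and let $\sigma$ be a possible history at the start of phase $j$. Let $\mathcal L(\sigma,v)$ be the union of the lists $\mathcal L(f,v)$ over $f\in\mathcal P(\sigma)$. Since $2^\ell\le k/\log^3k$, for large $k$ we have

$$|\mathcal L(\sigma,v)|\le2^{T+1}(20k^2)^{k/\log^3k}\le2^{k/\log k}\le2^{m_j}.$$

Fix $q_j$ children of $v$. Their cuts split $O_v$ into $q_j+1$ blocks of prescribed sizes, each at least $m_j$. All ordered partitions with these sizes are equally likely. There are at least $(q_j!)^{m_j}$ of them: take $m_j$ disjoint sets of $q_j+1$ classes, distribute each set bijectively over the blocks, and complete the partition in any way. Hence these cuts equal $q_j$ prescribed sets with probability at most $(q_j!)^{-m_j}\le(q_j/4)^{-q_jm_j}$.

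Take a union bound over the history, the children, and the sets chosen from the list. By Eqs. (5) and (6), the probability that some $\mathcal L(\sigma,v)$ contains the cuts of $q_j$ children is at most

$$3^{bk}\,2^{B_j}\,2^{m_jq_j}(q_j/4)^{-q_jm_j}\le2^{3bk}(q_j/8)^{-q_jm_j}\le2^{-k}.$$

Call $y$ *good* if this event occurs at no node and the conclusion of Lemma 4 holds for all of the finitely many polynomials involved. At most $k$ nodes own classes, so $y$ is good with probability at least $1-k2^{-k}$.

Next fix a good $y$. Call a node of length $j$ *blind* if, for all small $\delta$, all leaves that extend it produce the same history during the first $j$ phases. For each leaf this history is constant for small $\delta$, because it is determined by the signs of finitely many polynomials in $\delta$.

The root is blind. Let $v$ be a blind node of length $j-1$, with history $\sigma$. By Lemmas 4 and 5, every child of $v$ whose cut is not in $\mathcal L(\sigma,v)$ is blind. The fraction of its children that are not blind is therefore less than $q_j/B_j=2^{-j-3}$. Summing over $j$, at least $7/8$ of the nodes of length $h-1$ are blind.

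The computation ends within $h-1$ phases. So the $B_h\ge16$ leaves below a blind node of length $h-1$ share their complete history. They have different active sets, and hence the output is correct for at most one of them. For all small $\delta$, the algorithm is thus correct on at most a fraction $1/8+1/16$ of the leaves.

Finally, draw the random choices of the algorithm, the vector $y$ and a uniform leaf independently. Let $\delta$ tend to zero along a sequence. The reverse Fatou lemma gives

$$\limsup_{\delta\to0}\ \Pr[\text{the output is correct}]\le\frac3{16}+k2^{-k}<\frac12 .$$

This contradicts the guarantee on every input, so $T>(h-1)\ell$. The theorem follows from the bound on $h$ and from $\log^*k\cdot\log\log k=O(\log k)$. ■

Theorems 3 and 6 match. There is a constant $c$ such that, for $ck\le W\le k^2$, the least depth of an exact algorithm with work $W$ is

$$\big(\log^*k-\log^*(W/k)\pm O(1)\big)\log k ,$$

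with or without randomization. In particular, linear work and depth $O(\log k)$ cannot be achieved together.

The argument also applies to *weighted selection*. Here the input consists of real keys, positive real weights and a capacity. The task is to return the largest key $x$ such that the keys not exceeding $x$ have total weight at most the capacity.

**Corollary 7** *The bound of Theorem 6 holds for weighted selection on $k-1$ items.*

**Proof** Give item $r<k$ the key $-D_r$. Give it the weight $\epsilon_jy_r$ if its owner has length $j-1$, and the weight 1 if it has no owner. Let the capacity be the total weight of $S_z$. The answer is the largest key in $S_z$, and comparing it with all the keys reveals $S_z$. All inputs are affine in the $\epsilon_i$, only the capacity depends on $z$, and the capacity satisfies (P). There are still at most $4k^2$ registers. The proofs of Lemma 4, Lemma 5 and Theorem 6 therefore apply with the capacity in place of $D_k$. ■

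Thus, over the reals, the time bound of Hayashi et al. (1997) is optimal at linear work, and the improvement of Han (2007) cannot extend to weights.

## 7. Implementation details

Our model does not charge for deciding which operations to perform. This makes the lower bound stronger. Up to constant factors, it covers PRAMs with $O(\log k)$-bit integer registers, even with concurrent writes, provided that real registers are accessed only through copying, the four arithmetic operations and comparisons.

The algorithm does not need free control to achieve the same orders of growth. On a CREW PRAM we use Han's selection algorithm throughout. The remaining bookkeeping consists of compacting $U$, counting classes, computing $\omega$, locating linear pieces, and assigning processors to the scans of Lemma 1. Each of these is a prefix-sum computation on an array whose length is bounded by the work already charged. Initialization and each iteration then take time $O(\log k)$. The contraction factors, the iteration count and the work bound of Theorem 3 are unchanged.

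## 8. Summary

We replaced the contraction factor $1-1/k$ for the reduced problem by $1/t_l$, and by $\min\{1/t_l,(\log k)/\sqrt k\}$ with sampling, at the same order of cost per iteration. We also determined the depth of exact solution, for work budgets from linear to quadratic, to within the depth of a constant number of evaluations of $F$.

The results are asymptotic, and we make no claim about running time at practical values of $k$. The lower bound concerns exact output on real inputs, with no rounding operation available. It does not show that the individual contraction factors are optimal. The best depth for a prescribed accuracy finer than inverse polynomial remains open.

## Appendix A. Choice of the parameters

Set $N_1=1$, and for $j\ge1$ define

$$a_j=4^{j+4}bN_j,\qquad q_j=2^{a_j+3},\qquad B_j=2^{j+3}q_j,\qquad N_{j+1}=N_jB_j,$$

$$m_j=\left\lfloor\frac{k}{2^{j+1}N_j(B_j+1)}\right\rfloor .$$

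Let $h$ be the number of indices $j\ge1$ with $a_{j+1}\le\log k$.

We have $a_{j+1}=4B_ja_j=a_j2^{a_j+j+8}$. Since $a_j\ge4^{j+4}$, we also have $\log a_j+j+9\le a_j$, and therefore $2a_{j+1}\le2^{2a_j}$. As $a_{h+2}>\log k$ and $2a_1=2048b$,

$$\log^*k-1\le\log^*(2a_{h+2})\le\log^*(2048b)+h+1 .$$

This gives $h\ge\log^*k-\log^*b-O(1)$.

For $j\le h$ we have $2^{j+3}N_jB_j\le a_{j+1}\le\log k$, and in particular $B_j\le k$. The definition of $m_j$ gives $N_j(B_j+1)m_j\le2^{-j-1}k$. Summing over $j$ completes the proof of Eq. (5).

The quantity rounded down in $m_j$ is at least 1, so rounding loses at most a factor of two. Hence

$$m_j\ge\frac{k}{2^{j+3}N_jB_j}\ge\frac k{\log k},\qquad q_jm_j\ge\frac{k}{4^{j+3}N_j}=\frac{4bk}{a_j}.$$

Since $q_j/8=2^{a_j}$, Eq. (6) follows.
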